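# Online Kernel Learning with an Optimal Sparsity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many support vectors an online kernel classifier needs in order to compete with all functions of norm at most $R$. Zhang et al. (2013) bounded both this number and the regret through the cumulative loss of the best such function, leaving a $\mathrm{poly}(\ln T)$ gap in sparsity over $T$ rounds. We close the gap by replacing that loss with the Perceptron mistake bound. Suppose that some unknown function of squared norm $n\ge1$ has cumulative hinge loss $k$. For every convex Lipschitz classification loss, our algorithm has regret $O(R\sqrt{n+k})$ and uses $O(n+k)$ support vectors over the entire run. Neither bound depends on $T$. On separable data, the leading term of the sparsity bound can be brought within any factor $1+\epsilon$ of the necessary value $n$. With any allowance $B$ above a constant multiple of $n$, the regret is $O(R\sqrt{n+k}+Rk/\sqrt B)$. We prove a lower bound that matches this in all four parameters.

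## 1. Introduction

A kernel classifier is stored as a weighted list of training examples, its support vectors, and the length of this list determines the cost of a prediction. An online learner reads examples $(\mathbf x_t,y_t)$, $t=1,\dots,T$, and produces classifiers $f_1,\dots,f_T$. Its usual output is the average $\hat f=\frac1T\sum_t f_t$ (Cesa-Bianchi et al., 2004). The average inherits the support vectors of all the $f_t$, so we count every example that is used at any time.

Zhang et al. (2013) control this count by keeping each example with probability $|\ell'(y_t,f_t(\mathbf x_t))|/G$, where $\ell$ is the loss and $G$ is a parameter. They assume $|\ell'|\le L\ell$. Let $L_*$ be the least cumulative loss in the ball of radius $R$. For $\gamma\in(0,1)$, with probability $1-2\delta$, the total loss $\widehat L_T$ and the number of support vectors $N_T$ of their algorithm OSKL satisfy

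$$
(1-\gamma)\widehat L_T\le L_*+O\!\Big(\frac{LGR^2c}{\gamma}\Big),\qquad N_T\le\frac{3L}{2G}\widehat L_T+c. \tag{1}
$$

Here $c=O(\ln\ln T+\ln\frac1\delta)$, and we show only the leading term in $R$. Li and Liao (2024) later obtained regret $\tilde O(L_*/\sqrt B+\sqrt B)$ for constant $R$ with a buffer of $B$ examples. They also showed that the first term is necessary in the worst case.

The weakness of these bounds is that $L_*$ is large even on easy data. For the logit loss, $L_*\ge T\ln(1+e^{-R})$ on every sequence. Letting $R$ grow with $T$ helps, but on data separable with margin $1/\sqrt n$, the bound (1) still allows order $n\ln^2T$ support vectors, against a lower bound of $n$. For losses with polynomial tails, the gap is polynomial in $T$.

Our algorithm adds a multiple of a Perceptron to a sampled gradient descent iterate, and chooses the multiple by betting. The wealth of the bettor stays positive, so the addition costs little regret. The wealth grows geometrically while the algorithm assigns sampling probability to examples that the Perceptron already handles. Once it is large, the combined classifier does at least as well on those examples as every function in the ball, and they can be skipped. This gives three results.

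- Regret and sparsity are both governed by the Perceptron mistake bound, with no dependence on $T$. The condition $|\ell'|\le L\ell$ is not needed, so the hinge loss is covered. When the condition does hold, the algorithm also satisfies (1) up to constants, without the $\ln\ln T$ term.
- The tradeoff between regret and sparsity is minimax optimal for each strictly decreasing, differentiable loss in our class, up to a factor that depends only on the loss.
- When the noise level $k$ is unknown, the same regret is attainable with a total number of support vectors logarithmic in $k$. This logarithm is necessary.

## 2. Related Work

**Online Sparse Kernel Learning** We take derivative-based sampling from Zhang et al. (2013). Their work and that of Li and Liao (2024) are the closest to ours. The lower bound of the latter is a worst case over sequences, and so does not conflict with bounds in a finer quantity than $L_*$. Lu et al. (2018) use loss-based sampling for the hinge loss. Other methods rely on decay of the kernel spectrum (Calandriello et al., 2017; Jézéquel et al., 2019), which we do not assume.

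**Online Kernel Learning on a Budget** Budgeted Perceptrons (Cavallanti et al., 2007; Dekel et al., 2008; Liao et al., 2024) bound the number of mistakes through the hinge loss of a competitor. These results do not bound regret in a general loss. The regret bounds of Zhao et al. (2012), and the kernel alignment bounds of Li and Liao (2023), grow with $T$ at a fixed budget for general kernels.

**Gradient Methods on Separable Data** Ji and Telgarsky (2018) use a Perceptron argument to bound sums of loss derivatives. Wu et al. (2024) analyze large step sizes by adding a multiple of a separator to the competitor. With a tuned step, their method gives the cumulative losses in the last two rows of Table 1. Our aim is to bound regret and sparsity together, on noisy sequences, without knowing the margin, the noise level or the horizon.

**Hints and Betting** Adding a hint direction, scaled by a one-dimensional learner, to a base iterate is an idea of Cutkosky (2019). Betting a fraction of wealth follows Orabona and Pál (2016). For learners confined to the ball, Bhaskara et al. (2020) obtain regret $O(\alpha^{-1}(1+\sqrt b)\ln T)$ when all but $b$ hints have correlation $\alpha$ with the gradient. A normalized Perceptron with $M$ updates has $b=M$ and $\alpha$ of order $M^{-1/2}$, which gives $O(M\ln T)$. We leave the ball and obtain $O(\sqrt M)$. The main new step is Lemma 3, which bounds the total sampling probability by $O(M)$.

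## 3. Online Sparse Kernel Learning by Sampling and Betting

Let $\mathcal H_\kappa$ be the separable reproducing kernel Hilbert space of a kernel with $\kappa(\mathbf x,\mathbf x)\le1$. Let $\mathcal B=\{f\in\mathcal H_\kappa:\|f\|\le R\}$, and let $\pi_{\mathcal B}$ be the projection onto $\mathcal B$. Write $[z]_+=\max(z,0)$. The loss $\ell(y,z)$ is non-negative and convex in $z\in\mathbb R$, and $\ell'$ denotes a fixed subgradient in $z$. We always assume the first condition below, together with one of the other two.

$$
\begin{aligned}
&\mathbf{A1}\qquad |\ell'(y,z)|\le G_1.\\
&\mathbf{A2}\qquad |\ell'(y,z)|\le L\,\ell(y,z).\\
&\mathbf{A3}\qquad y\in\{\pm1\}\ \text{ and }\ y\,\ell'(y,z)\le0.
\end{aligned}
$$

A1 and A2 are the conditions of Zhang et al. (2013). A3 says that a larger margin never increases the loss.

In round $t$, the learner announces a linear combination $f_t$ of the functions $\kappa(\mathbf x_r,\cdot)$, $r<t$. An adversary, who sees $f_t$ and the whole past, then presents $(\mathbf x_t,y_t)$ or ends the stream. The number of examples $T$ is almost surely finite. A point is *used* once it has had a nonzero coefficient, and $N_T$ is the number of points used by $f_1,\dots,f_{T+1}$. Put

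$$
\widehat L_T=\sum_{t=1}^T\ell(y_t,f_t(\mathbf x_t)),\qquad L_*=\min_{f\in\mathcal B}\sum_{t=1}^T\ell(y_t,f(\mathbf x_t)),\qquad \mathrm{Reg}_T=\widehat L_T-L_* .
$$

We speak of an *$(n,k)$-stream* if some nonrandom $g\in\mathcal H_\kappa$ satisfies

$$
\|g\|^2\le n\qquad\text{and}\qquad\sum_{t=1}^T[1-y_tg(\mathbf x_t)]_+\le k\quad\text{almost surely}.
$$

**Remark 1** For a sequence fixed in advance, this definition imposes no restriction. Every $g$, inside or outside $\mathcal B$, supplies a pair $(n,k)$, and our bounds hold for the best one. For the logit loss, $[1-z]_+\le2\ln(1+e^{-z})$, so $(R^2,2L_*)$ is always a valid pair.

Algorithm 1 maintains a gradient descent iterate $w_t$, a Perceptron $h_t$ and a wealth $W_t$.

---

**Algorithm 1** Sparse Kernel Learning by Sampling and Betting

**Input:** radius $R$, parameter $G\ge G_1$, accuracy $\epsilon\in(0,1]$

Set $\rho=\epsilon^2/75$, $\;w_1=h_1=0$, $\;W_1=R/\epsilon$ and $M_0=J_0=0$. For $t=1,2,\dots$:

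1. Let $D_t=\sqrt{2(M_{t-1}+1)}$ and $s_t=W_t/(2D_t)$. Announce $f_t=w_t+s_th_t$.
2. Receive $(\mathbf x_t,y_t)$ and let $\ell'_t=\ell'(y_t,f_t(\mathbf x_t))$. Set
$$v_t=-\mathrm{sgn}(\ell_t')\,\kappa(\mathbf x_t,\cdot),\qquad m_t=\langle h_t,v_t\rangle,\qquad I_t=\mathbf 1[m_t<\epsilon/2].$$
3. Draw $U_t$ uniformly from $[0,1)$, and set
$$p_t=\frac{|\ell'_t|}{G}\,\mathbf 1[\langle f_t,v_t\rangle<R],\qquad Z_t=\mathbf 1[U_t<p_t],\qquad Z_t'=\mathbf 1[U_t<\rho p_t].$$
4. Set $M_t=M_{t-1}+Z_tI_t$ and $h_{t+1}=h_t+Z_tI_tv_t$.
5. Set $J_t=J_{t-1}+Z_t'$. If $Z'_t=1$, set $w_{t+1}=\pi_{\mathcal B}\big(w_t+R\sqrt{2/J_t}\,v_t\big)$. Otherwise set $w_{t+1}=w_t$.
6. Set $W_{t+1}=W_t+s_tp_tc_t$, where $c_t=\epsilon/2$ if $I_t=0$, and $c_t=\min(m_t,0)$ if $I_t=1$.

**Output:** $\hat f=\frac1T\sum_{t=1}^Tf_t$

---

An example is stored only if $Z_tI_t=1$ or $Z_t'=1$, and all our upper bounds on $N_T$ hold for the number of stored examples. As in OSKL, the time per round is linear in that number. The algorithm is not given $n$, $k$, $T$ or the confidence level.

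**Theorem 1.** *Assume A1. Let $\delta\in(0,1)$ and $\lambda=\ln(10/\delta)$.*

*(a) Under A3, on every $(n,k)$-stream, with probability at least $1-\delta$,*

$$
N_T\le\bar N:=\left((1+\epsilon)\Big(\sqrt n+\sqrt{\frac{G_1k}{G}}\Big)+\frac{3\lambda}{\epsilon}\right)^2
\quad\text{and}\quad
\mathrm{Reg}_T\le\frac{700}{\epsilon^{3/2}}\,RG\sqrt{\lambda\bar N}. \tag{2}
$$

*(b) Under A2, on every stream and for each $\gamma\in(0,1)$, with probability at least $1-\delta$,*

$$
(1-\gamma)\widehat L_T\le L_*+\frac{600}{\epsilon^2}RG\lambda\Big(1+\frac{4LR}{\gamma}\Big)
\quad\text{and}\quad
N_T\le\frac{3L}{2G}\widehat L_T+2\lambda .
$$

Take $\epsilon=1$ and integrate (2) over $\delta$. For an absolute constant $C_0\ge1$, this gives

$$
\mathrm E\,N_T\le C_0H,\qquad \mathrm E\,[\mathrm{Reg}_T]_+\le C_0RG\sqrt H,\qquad\text{where } H=1+n+\frac{G_1k}{G}. \tag{3}
$$

For an allowance $B\ge2C_0(1+n)$, the choice $G=G_1\max(1,2C_0k/B)$ then yields

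$$
\mathrm E\,N_T\le B,\qquad \mathrm E\,\mathrm{Reg}_T=O\!\left(RG_1\Big(\sqrt{1+n+k}+\frac{k}{\sqrt B}\Big)\right). \tag{4}
$$

**Remark 2** Let $\ell(y,z)=\varphi(yz)$ with $\varphi'<0$. For fixed $R$ and $G$, OSKL stores each example with probability at least $|\varphi'(R)|/G$, so its expected number of insertions is linear in $T$. Since $L_*\ge T\varphi(R)$, a bound of the form $L_*/\sqrt B$ is linear in $T$ as well. The bounds (2) to (4) are of smaller order whenever $n+k=o(T)$. When $k$ is of order $T$, they have the same order as the earlier ones.

The gain persists if $R$ is tuned to $T$. On an $(n,0)$-stream, take the competitor $bg$ and $R=b\sqrt n$. Then (1) bounds both loss and sparsity by $O(T\varphi(b)+nb^2)$. Theorem 1 gives loss $T\varphi(b)+O(nb)$ with $O(n)$ support vectors. Table 1 optimizes $b$ for two losses that satisfy A1 to A3. For $k=0$, a suitably rescaled margin Perceptron also attains the new entries. Theorem 1 attains them together with regret of order $\sqrt k$ under noise.

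*Table 1.* Orders of the bounds on $(n,0)$-streams, for $T\ge3n$, $G=G_1$ and constant $\delta$. A factor $\ln\ln T$ is omitted for OSKL.

| Method | $\varphi(z)$ | Total loss | Support vectors |
|---|---|---|---|
| OSKL | $\ln(1+e^{-z})$ | $n\ln^2(T/n)$ | $n\ln^2(T/n)$ |
| OSKL | $(\sqrt{z^2+4}-z)/2$ | $n^{1/3}T^{2/3}$ | $n^{1/3}T^{2/3}$ |
| Algorithm 1 | $\ln(1+e^{-z})$ | $n\ln(T/n)$ | $n$ |
| Algorithm 1 | $(\sqrt{z^2+4}-z)/2$ | $\sqrt{nT}$ | $n$ |

**Remark 3** Our classifiers may leave $\mathcal B$, whereas those of OSKL do not. Section 4.4 shows that this is unavoidable. If the assumptions hold only for $|z|\le R$, as with the exponential loss, one can clip the predictions to $[-R,R]$ and evaluate $\ell'_t$ at the clipped value. Theorem 1 then holds for the clipped predictions.

The next theorem shows that neither (4) nor the leading constant in (2) can be improved. It places no limit on the learner's norm, memory or running time.

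**Theorem 2.** *Let $\ell(y,z)=\varphi(yz)$, where $\varphi\ge0$ is convex and differentiable with $\varphi'<0$. Let $\sigma=|\varphi'(0)|$ and $R>0$.*

*(a) There is a kernel such that, for all $n\ge10$, $k\ge0$ and $B\ge1$, every learner with $\mathrm E\,N_T\le B$ on all $(n,k)$-streams has, on one of them,*

$$
\mathrm E\,\mathrm{Reg}_T\ge\frac{\sigma R}{37}\Big(\sqrt{n+k}+\frac k{\sqrt B}\Big).
$$

*(b) There is a kernel such that, for every integer $n\ge1$ and every $B<n$, a learner with $\mathrm E\,N_T\le B$ on all $(n,0)$-streams has unbounded expected regret over those streams.*

The choice of $G$ in (4) requires $k$. To avoid this, we run in epochs $j=0,1,\dots$. Epoch $j$ uses a fresh copy of Algorithm 1 with $\epsilon=1$ and $G=2^jG_1$, and ends when that copy has stored $B$ examples. Each $f_t$ then has at most $B$ support vectors with certainty.

**Theorem 3.** *(a) Assume A1 and A3. On every $(n,k)$-stream, the restarted algorithm with an integer $B\ge8C_0(1+n)$ satisfies the regret bound in (4), and*

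$$
\mathrm E\,N_T=O\!\left(B\ln\Big(1+\frac{1+n+k}{B}\Big)\right).
$$

*(b) Take the loss and kernel of Theorem 2(a), and positive integers $d$ and $k_0$. Suppose that one learner has $\mathrm E\,\mathrm{Reg}_T\le\sigma Rk/(16\sqrt d)$ on all $(2,k)$-streams, for every $k\ge k_0$. Then for each integer $K\ge1$, some $(2,2^{K+1}k_0)$-stream forces $\mathrm E\,N_T\ge Kd/2$.*

For a fixed loss and large $B$, a learner with the regret in (4) for all $k$ meets the hypothesis of (b) with $k_0=B$ and $d=\Theta(B)$. It therefore needs $\Omega(B\ln(k/B))$ support vectors for large $k$, which matches (a).

## 4. Analysis

Sums over $t$ run from $1$ to $T$. We write

$$
P_T=\sum_tp_t,\qquad m_t^-=[-m_t]_+,
$$

and we use $\lambda>2$ throughout. The regret is controlled by $P_T$, and the two parts of Theorem 1 come from two different bounds on $P_T$.

### 4.1. Two Preliminary Facts

A Perceptron update increases $\|h_t\|^2$ by at most $2m_t+1\le1+\epsilon-2m_t^-$. Moreover, $m_t^->0$ implies $I_t=1$. Hence, for every $t$,

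$$
\|h_{t+1}\|^2+2\sum_{r\le t}Z_rm_r^-\le(1+\epsilon)M_t. \tag{5}
$$

In particular, $|m_t|\le\|h_t\|\le D_t$. It follows that $W_{t+1}\ge W_t/2$, so the wealth is always positive.

The second fact is a form of the martingale inequality of Pinelis (1994). We include its proof.

**Lemma 1.** *Let $q_t\in[0,1]$, and let $u_t$ lie in the unit ball of a separable Hilbert space, both being determined before $U_t$ is drawn. Let $X_t=\mathbf 1[U_t<q_t]$. For fixed $\theta\in(0,1]$, with probability at least $1-2e^{-\lambda}$,*

$$
\Big\|\sum_t(X_t-q_t)u_t\Big\|\le\theta\sum_tq_t\|u_t\|^2+\frac\lambda\theta .
$$

*Proof.* Let $\Phi(x)=\cosh\|x\|$. Its Hessian has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, both at most $\Phi(x)$. For $\|\Delta\|\le1$ and $b\ge0$, we have $\Phi(x+b\Delta)\le e^b\Phi(x)$. Since $\int_0^1(1-b)e^b\,db<1$, Taylor's formula gives

$$
\Phi(x+\Delta)\le\Phi(x)+\langle\nabla\Phi(x),\Delta\rangle+\|\Delta\|^2\Phi(x).
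$$

Set $q_t=0$ after the stream ends. The increment $\Delta_t=\theta(X_t-q_t)u_t$ has conditional mean zero and conditional second moment at most $\theta^2q_t\|u_t\|^2$. Therefore

$$
\Phi\Big(\sum_{r\le t}\Delta_r\Big)\exp\Big(-\theta^2\sum_{r\le t}q_r\|u_r\|^2\Big)
$$

is a non-negative supermartingale that starts at $1$. By Ville's maximal inequality, it stays below $e^\lambda/2$ for all $t$ with probability at least $1-2e^{-\lambda}$. The claim follows from $\Phi(x)\ge e^{\|x\|}/2$. ∎

For scalars $u_t\in[0,1]$ and $\theta=1/2$, the event in Lemma 1 implies

$$
\sum_tX_tu_t\le\frac32\sum_tq_tu_t+2\lambda
\qquad\text{and}\qquad
\sum_tq_tu_t\le2\sum_tX_tu_t+4\lambda . \tag{6}
$$

### 4.2. Bounds When A2 Holds

The first lemma needs only A1, and we use it again in Section 4.3.

**Lemma 2.** *For fixed $\theta\in(0,1]$, with probability at least $1-4e^{-\lambda}$,*

$$
J_T\le\frac32\rho P_T+2\lambda
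\qquad\text{and}\qquad
\mathrm{Reg}_T\le4RG\Big(\theta P_T+\frac{2\lambda}{\rho\theta}\Big).
$$

*Proof.* The first claim is (6) with $q_t=\rho p_t$ and $u_t=1$. For any $f\in\mathcal B$, convexity gives

$$
\ell(y_t,f_t(\mathbf x_t))-\ell(y_t,f(\mathbf x_t))\le|\ell'_t|\,\langle f-f_t,v_t\rangle\le Gp_t\langle f-f_t,v_t\rangle. \tag{7}
$$

The second step is an equality if $\langle f_t,v_t\rangle<R$. Otherwise the middle term is non-positive and $p_t=0$. For the clipped predictions of Remark 3, the middle term contains the clipped value of $\langle f_t,v_t\rangle$. That value is at least $\langle f_t,v_t\rangle$ in the first case and equals $R$ in the second, so the same upper bound holds.

Since $c_t\le m_t$ and the wealth is positive,

$$
\sum_tp_ts_tm_t\ge W_{T+1}-W_1\ge-R/\epsilon\ge-R/\rho .
$$

Now sum (7), taking for $f$ the minimizer that defines $L_*$, and substitute $f_t=w_t+s_th_t$:

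$$
\frac\rho G\,\mathrm{Reg}_T\le R+\sum_tZ'_t\langle f-w_t,v_t\rangle+\sum_t(\rho p_t-Z_t')\langle f-w_t,v_t\rangle. \tag{8}
$$

We bound the first sum as in Zinkevich (2003). At the $j$-th update of $w_t$, the step is $\eta_j=R\sqrt{2/j}$, and

$$
\langle f-w_t,v_t\rangle\le\frac{\|w_t-f\|^2-\|w_{t+1}-f\|^2}{2\eta_j}+\frac{\eta_j}2 .
$$

The steps decrease and $\|w_t-f\|\le2R$. The first sum is thus at most $2R^2/\eta_{J_T}+\frac12\sum_{j\le J_T}\eta_j\le3R\sqrt{J_T}$, and it is zero if $J_T=0$.

For the second sum, define $u_t=\frac1{\sqrt2}\big(v_t,-\langle w_t,v_t\rangle/R\big)\in\mathcal H_\kappa\oplus\mathbb R$. Then $\|u_t\|\le1$ and $\langle f-w_t,v_t\rangle=\sqrt2\,\langle(f,R),u_t\rangle$. By Lemma 1 and the Cauchy–Schwarz inequality, the second sum is at most $2R(\theta\rho P_T+\lambda/\theta)$, simultaneously for all $f\in\mathcal B$.

Finally, $3\sqrt{J_T}\le\theta J_T+9/(4\theta)$. Together with the bound on $J_T$, this shows that the right side of (8) is at most

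$$
R\Big(\frac72\theta\rho P_T+1+2\theta\lambda+\frac{9}{4\theta}+\frac{2\lambda}\theta\Big)\le R\Big(4\theta\rho P_T+\frac{8\lambda}\theta\Big).\qquad∎
$$

*Proof of Theorem 1(b).* A2 gives $P_T\le L\widehat L_T/G$. Lemma 2 with $\theta=\min\{1,\gamma/(4LR)\}$ then yields the loss bound. Every stored example has $Z_t=1$, so (6) gives $N_T\le\frac32P_T+2\lambda$. The total failure probability is at most $6e^{-\lambda}\le\delta$. ∎

### 4.3. Bounds When A3 Holds

We first show that the total sampling probability is at most proportional to the number of Perceptron updates, however long the stream is.

**Lemma 3.** *With probability at least $1-4e^{-\lambda}$, we have $P_T\le50(M_T+\lambda^2)/\epsilon$.*

*Proof.* Let $D=\sqrt{2(M_T+1)}$, so that $\sqrt2\le D_t\le D$. We bound the final wealth from both sides.

If the wealth increases in round $t$, then $p_t>0$ and $m_t\ge\epsilon/2$. In such a round,

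$$
R>\langle f_t,v_t\rangle=\langle w_t,v_t\rangle+s_tm_t\ge-R+s_t\epsilon/2 .
$$

Thus $s_t<4R/\epsilon=4W_1$, and $W_{t+1}\le s_t(2D_t+\frac12)\le10DW_1$. The wealth therefore never exceeds $10DW_1$, and

$$
\ln\frac{W_{T+1}}{W_1}\le\ln(10D)\le2D. \tag{9}
$$

If $I_t=0$, the wealth is multiplied by $1+x$, where $x=\epsilon p_t/(4D_t)\le1/4$, so that $\ln(1+x)\ge4x/5$. If $I_t=1$, it is multiplied by $1-x$, where $x=p_tm_t^-/(2D_t)\le1/2$, so that $\ln(1-x)\ge-2x$. Summing these logarithms and comparing with (9), we get

$$
\frac{\epsilon}{5D}\sum_tp_t(1-I_t)\le2D+\sum_tp_t\frac{m_t^-}{D_t}. \tag{10}
$$

Let $b_j$ be the value of $m_t^-$ at the $j$-th Perceptron update. In that round $D_t=\sqrt{2j}$, and (5) gives $b_1+\dots+b_j\le j$. The weights $1/\sqrt{2j}$ decrease, so summation by parts gives

$$
\sum_tZ_t\frac{m_t^-}{D_t}=\sum_{j=1}^{M_T}\frac{b_j}{\sqrt{2j}}\le\sum_{j=1}^{M_T}\frac1{\sqrt{2j}}\le D .
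$$

Apply (6) with $q_t=p_t$ twice, once with $u_t=m_t^-/D_t$ and once with $u_t=I_t$:

$$
\sum_tp_t\frac{m_t^-}{D_t}\le2D+4\lambda,\qquad \sum_tp_tI_t\le2M_T+4\lambda\le D^2+3D\lambda .
$$

Combining these bounds with (10), we obtain

$$
\epsilon P_T\le21D^2+23D\lambda\le25D^2+34\lambda^2\le50(M_T+\lambda^2).\qquad∎
$$

The next lemma applies the classical Perceptron argument (Novikoff, 1962; Freund and Schapire, 1999) to the sampled examples. Write $S=\sqrt n+\sqrt{G_1k/G}$.

**Lemma 4.** *Under A3, on an $(n,k)$-stream, $\sqrt{M_T}\le\sqrt{1+\epsilon}\,S+\lambda/\epsilon$ with probability at least $1-2e^{-\lambda}$.*

*Proof.* Let $\xi_t=[1-y_tg(\mathbf x_t)]_+$, which is at most $1+\sqrt n$. If $Z_t=1$, then $\ell'_t\ne0$, and A3 gives $v_t=y_t\kappa(\mathbf x_t,\cdot)$. By (5),

$$
M_T-\sum_tZ_t\xi_t\le\langle g,h_{T+1}\rangle\le\sqrt{(1+\epsilon)nM_T}.
$$

Use Lemma 1 with $q_t=p_t\le G_1/G$, $\;u_t=\xi_t/(1+\sqrt n)$ and $\theta=\epsilon$. It gives

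$$
\sum_tZ_t\xi_t\le(1+\epsilon)\frac{G_1k}G+(1+\sqrt n)\frac\lambda\epsilon .
$$

Put $x=\sqrt{M_T}$, $\alpha=\sqrt{(1+\epsilon)n}$, $\beta=\sqrt{(1+\epsilon)G_1k/G}$ and $\mu=\lambda/\epsilon\ge1$. The two displays imply $x(x-\alpha)\le\beta^2+(1+\alpha)\mu$. If $x>\alpha+\beta+\mu$, then

$$
x(x-\alpha)>(\alpha+\beta+\mu)(\beta+\mu)\ge\beta^2+\alpha\mu+\mu^2,
$$

which is a contradiction. ∎

*Proof of Theorem 1(a).* Use Lemma 2 with the nonrandom value $\theta=\sqrt{3\lambda/(\epsilon\bar N)}$. This is at most $1$, because $\bar N\ge9\lambda^2/\epsilon^2$. Lemmas 2, 3 and 4 hold together with probability at least $1-10e^{-\lambda}=1-\delta$. On that event, $\rho P_T\le\frac23\epsilon(M_T+\lambda^2)$, and so

$$
N_T\le M_T+J_T\le M_T+\epsilon(M_T+\lambda^2)+2\lambda\le(1+\epsilon)M_T+2\lambda^2 .
$$

By Lemma 4, the square root of the last expression is at most

$$
(1+\epsilon)S+\sqrt2\,\lambda/\epsilon+\sqrt2\,\lambda\le\sqrt{\bar N}.
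$$

This proves the sparsity bound. It also shows that $M_T+\lambda^2\le\bar N$, and hence $\rho P_T\le\frac23\epsilon\bar N$. Lemma 2 now gives

$$
\mathrm{Reg}_T\le\frac{4RG}\rho\Big(\frac23\theta\epsilon\bar N+\frac{2\lambda}\theta\Big)=\frac{1200}{\sqrt3}\,\epsilon^{-3/2}RG\sqrt{\lambda\bar N},
$$

and $1200/\sqrt3<700$. ∎

### 4.4. Lower Bounds

On $\{0,1,2,\dots\}$, consider the kernel $\kappa(i,j)=\frac12+\frac12\mathbf 1[i=j\ge1]$. With orthonormal vectors $e_0,e_1,\dots$, its feature map sends $0$ to $e_0/\sqrt2$ and each $i\ge1$ to $(e_0+e_i)/\sqrt2$. Therefore

$$
\|f\|^2=2f(0)^2+2\sum_{i\ge1}(f(i)-f(0))^2. \tag{11}
$$

If a point $i\ge1$ is unused, then $f_t(i)=f_t(0)$.

Fix an integer $d\ge1$, and set

$$
a=\frac R{2\sqrt d},\qquad q=\frac{|\varphi'(a)|}{|\varphi'(a)|+|\varphi'(-a)|}.
$$

A *$d$-adversary* plays as follows. After seeing $f_t$, it selects an unused candidate $i_t\ge1$. It presents $(i_t,+1)$ with probability $q$, and $(0,-1)$ otherwise. It stops, at the latest, after a prescribed number of positive examples.

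**Lemma 5.** *For every $d$-adversary and every fixed set $F$ of $d$ positive integers,*

$$
\mathrm E\,\mathrm{Reg}_T\ge\frac{\sigma R}{2\sqrt d}\;\mathrm E\,\#\{t:\mathbf x_t\in F\}.
$$

*Proof.* The learner predicts the same value $z$ on $i_t$ and on $0$, so its conditional expected loss is $q\varphi(z)+(1-q)\varphi(-z)$. By the choice of $q$, this convex function is minimized at $z=-a$. The decision to play a round precedes the draw of its label, and $\mathrm E\,T<\infty$. The learner's expected total loss is therefore at least that of the constant function $-a$.

Let $f$ equal $0$ on $F$ and $-a$ elsewhere. By (11), $\|f\|^2=2a^2(d+1)\le R^2$. Relative to the constant $-a$, this function saves $\varphi(-a)-\varphi(0)\ge\sigma a$ on each example in $F$, and it has the same loss on all other examples. ∎

*Proof of Theorem 2(a).* Let $j=\lfloor(n-2)/8\rfloor\ge1$ and $d=j+\lfloor k/2\rfloor$. Since $n<8j+10\le18j$, we have $n+k\le20d$. Let the candidate be the smallest positive integer not yet shown, and stop after $d$ positive examples.

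Let $g$ equal $+1$ on $\{1,\dots,j\}$ and $-1$ elsewhere. Its squared norm is $2+8j\le n$, and its hinge loss is $2\lfloor k/2\rfloor\le k$. Lemma 5 with $F=\{1,\dots,d\}$ gives

$$
\mathrm E\,\mathrm{Reg}_T\ge\frac{\sigma R\sqrt d}2\ge\frac{\sigma R}9\sqrt{n+k}. \tag{12}
$$

If $k<2$, then $k/\sqrt B\le\sqrt n$, and (12) already proves the claim.

For $k\ge2$, consider a second adversary with $d=\lceil2B\rceil\le3B$ and $F=\{1,\dots,d\}$. It selects candidates from $F$. It stops when all of $F$ is used, or after $\lfloor k/2\rfloor\ge k/4$ positive examples. The function $g\equiv-1$ shows that this is an $(n,k)$-stream. By Markov's inequality, all of $F$ is used with probability at most $1/2$. Lemma 5 gives

$$
\mathrm E\,\mathrm{Reg}_T\ge\frac{\sigma R}{2\sqrt{3B}}\cdot\frac k8\ge\frac{\sigma Rk}{28\sqrt B}. \tag{13}
$$

The claim follows from (12), (13) and the inequality $\max(x/9,y/28)\ge(x+y)/37$. ∎

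*Proof of Theorem 2(b).* This is the standard orthogonal construction; compare Dekel et al. (2008) and Theorem 2 of Zhang et al. (2013). Take $\kappa(i,j)=\mathbf 1[i=j]$ and $g=\sum_{i=1}^n\kappa(i,\cdot)$. Present an unused point of $\{1,\dots,n\}$ with label $+1$, until none remains or $\nu$ rounds have been played.

In each round the learner predicts $0$, and so loses $\varphi(0)-\varphi(R/\sqrt n)>0$ against $Rg/\sqrt n$. All $\nu$ rounds are played with probability at least $1-B/n$, and $\nu$ is arbitrary. ∎

**Remark 4** The adversary in (12) ignores the learner, but the one in (13) adapts to it. Against non-adaptive adversaries, we claim optimality of the term $Rk/\sqrt B$ only over the class of losses. To see this, draw $\lfloor k\rfloor$ positive examples uniformly from $d=\lceil2B\rceil$ orthonormal points, and take $g=0$. The loss $1+[R/\sqrt d-yz]_+$ satisfies A1 to A3 with $G_1=L=1$, and a function in $\mathcal B$ has loss $1$ on every example. Each example is unused with probability at least $1/2$, so the expected regret is at least $\lfloor k\rfloor R/(2\sqrt d)$.

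**Remark 5** With the kernel in (11), the sequence $(1,+1),(2,+1),\dots,(T,+1)$ is a $(2,0)$-stream, and $\mathcal B$ contains the constant $R/\sqrt2$. A combination of $B$ of these points with coefficient sum $A$ has squared norm at least $A^2(1+1/B)/2$, and it takes the value $A/2$ at a new point. If the combination lies in $\mathcal B$, this value is at most $R/\sqrt{2(1+1/B)}$. For a strictly decreasing loss, a learner confined to $\mathcal B$ and to $B$ support vectors therefore has regret linear in $T$.

### 4.5. Bounds When $k$ Is Unknown

*Proof of Theorem 3(a).* Conditionally on the past, each epoch receives an $(n,k)$-stream. Hence (3) applies to epoch $j$ with $H_j=1+n+2^{-j}k$.

Let $j_0$ be the least $j\ge0$ with $2^{-j}k\le B/(8C_0)$, so that $2^{j_0}\le\max(1,16C_0k/B)$. For $j\ge j_0$ we have $C_0H_j\le B/4$. By Markov's inequality, such an epoch fills its budget with conditional probability at most $1/4$. Epoch $j$ is thus reached with probability at most $4^{-[j-j_0]_+}$.

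The total regret is at most the sum of the regrets of the epochs. Therefore

$$
\begin{aligned}
\mathrm E\,\mathrm{Reg}_T&\le C_0RG_1\sum_{j\ge0}4^{-[j-j_0]_+}\big(2^j\sqrt{1+n}+2^{j/2}\sqrt k\big)\\
&=O\Big(RG_1\big(2^{j_0}\sqrt{1+n}+2^{j_0/2}\sqrt k\big)\Big).
\end{aligned}
$$

Since $1+n\le B$, the bound on $2^{j_0}$ gives the regret in (4).

In the same way, $\mathrm E\,N_T\le Bj_0+\frac43C_0H_{j_0}$. If $j_0=0$, this is $O(1+n+k)$, and $1+n+k\le B$. If $j_0\ge1$, it is at most $B(j_0+1)$, and $k/B>1/(8C_0)$. The stated bound follows in both cases. ∎

*Proof of Theorem 3(b).* Choose disjoint sets $F_1,\dots,F_K$, each containing $d$ positive integers. Run a $d$-adversary in stages, where stage $j$ lasts for $\nu_j=2^{j-1}k_0$ positive examples. During stage $j$, the candidate is an unused point of $F_j$ if there is one. Otherwise it is a new point outside all the sets.

If we stop after stage $j$, the function $g\equiv-1$ shows that the result is a $(2,4\nu_j)$-stream. Let $\pi_j$ be the probability that $F_j$ supplies the candidate throughout stage $j$. Lemma 5 with $F=F_j$, together with the hypothesis, gives

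$$
\frac{\sigma R}{2\sqrt d}\,\nu_j\pi_j\le\frac{4\sigma R\nu_j}{16\sqrt d}.
$$

Hence $\pi_j\le1/2$, so each $F_j$ is entirely used with probability at least $1/2$. After $K$ stages, $\mathrm E\,N_T\ge Kd/2$, and $4\nu_K=2^{K+1}k_0$. ∎

## 5. Conclusion

For Lipschitz classification losses, a number of support vectors proportional to the Perceptron mistake bound is enough to compete with a whole ball of kernel classifiers, over any horizon. For strictly decreasing differentiable losses such as the logit loss, the minimax regret with $B$ support vectors in expectation is $\Theta(R\sqrt{n+k}+Rk/\sqrt B)$ once $B$ exceeds a constant multiple of $n$. It is unbounded when $B<n$.

Our results are theoretical, and we have not optimized the constants in the regret bounds. It remains open whether the factor $\epsilon^{-3/2}$ is necessary as the number of support vectors approaches $n$.
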